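# A Phase Transition at $q=0$ for $q$-Gaussian Smoothed Functional Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed functional (SF) algorithms minimize a simulated cost by weighting each output with the score of a smoothing kernel. Ghoshdastidar, Dukkipati and Bhatnagar proposed $q$-Gaussian kernels and stated a local convergence theorem for the whole family. We study how far that theorem extends, for $C^2$ costs observed through bounded, independent outputs. The gradient recursion tracks the smoothed gradient under all standard step-sizes exactly when the score is weakly square integrable. For $q$-Gaussians this means $q\ge0$, and the stated theorem fails for every $q<0$. The same failure makes global optimization possible. Suppose that the global minimizer is unique, interior and nondegenerate. If the optimal cost is zero and $q<0$, the unmodified one-simulation algorithm converges to it almost surely in an explicit window of square-summable power schedules. For $q\ge0$, no square-summable power schedule gives this guarantee. If the optimal cost is unknown, choosing $q$ from the running average cost gives global convergence in mean square at a polynomial rate.

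## 1. Introduction

The cost of a stochastic system is often available only through simulation. Smoothed functional methods [Katkovnik and Kulchitsky 1972] estimate its gradient from one or two simulations at randomly perturbed parameters. The perturbation law, or kernel, is usually Gaussian [Bhatnagar 2007], although the conditions of Rubinstein [1981] allow many others. Cauchy kernels have been used for nonconvex problems [Styblinski and Tang 1990; Mondal et al. 2022].

Ghoshdastidar et al. [2012], cited below as GDB, placed these kernels in the $q$-Gaussian family. They stated that two algorithms, G$q$-SF1 and G$q$-SF2, converge almost surely to a neighborhood of the stationary points for all $q<1+2/N$, $q\ne1$. They also asked for a rule that chooses $q$ adaptively.

For $q<1$, their variance bound uses the inequality $\rho\ge1$ for the denominator $\rho$ of the estimator. In fact $0<\rho\le1$, and the variance is infinite when $q\le0$. Stochastic approximation with infinite variance goes back to Krasulina [1969]. Under a drift condition, a finite $p$th moment with $1<p\le2$ and $p$th-power summable step-sizes give almost sure convergence [Nguyen et al. 2026]. This does not decide the case $q=0$ for general square-summable step-sizes.

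Heavy-tailed noise also moves an iterate between local minima, though with a fixed tail index it need not favor the lowest one [Pavlyukevich 2008; Wang et al. 2022]. Global convergence is classically obtained by annealing [Gelfand and Mitter 1991; Maryak and Chin 2008]. Annealing needs a cooling constant matched to the cost, and it approaches the minimizer at a logarithmic rate [Pelletier 1998].

Two ideas used below come from earlier work. Noise whose size depends on the cost was used for global optimization by Wojtowytsch [2023] and by Engquist et al. [2022], who obtain algebraic rates. A tail index that depends on the cost was proposed for Lévy flights by Pavlyukevich [2007]. Those methods use gradients. Here only noisy values are available, and the gradient estimator itself supplies the exploration.

### Summary of the contributions

All results concern $C^2$ costs and bounded, independent outputs. This is a special case of GDB's Markov model, so the counterexamples apply to that model as well.

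1. **The largest class of kernels.** The gradient recursion is consistent for all of GDB's step-sizes if and only if the score $\psi$ satisfies $\mathsf P(\|\psi\|>t)=O(t^{-2})$. This includes $q=0$, despite its infinite variance. Both convergence theorems of GDB fail for every $q<0$ (Theorem 4.1).

2. **A sharp threshold.** Run G$q$-SF1 with a power schedule allowed by GDB, having step-size $n^{-\gamma}$ and smoothing parameter of order $n^{-\delta}$. For $q<0$ put $s=(\gamma-\delta)(2-q)/(1-q)$, and assume $s>\gamma$. If $s>1$, every nondegenerate interior local minimum can trap the algorithm. If $s\le1$ and the cost is positive, every feasible point is a limit point (Theorem 4.6).

3. **Global convergence of the unmodified algorithm.** In the same setting, let $\delta>0$. Almost sure global convergence holds for all costs with a unique, interior, nondegenerate zero if and only if $1-2\delta<s\le1$. For $q\ge0$ it holds under none of GDB's power schedules (Theorem 4.7). Under these schedules, then, global search comes from compactly supported kernels and not from Cauchy kernels.

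4. **An adaptive rule for $q$.** A rule such as $q=-3-(\text{running average cost})$, with a suitable schedule, converges at a polynomial mean square rate to a unique, interior, nondegenerate global minimizer. It uses neither the optimal value nor the barrier heights. Under further conditions on the cost, we find the exact exponent of its failure probability (Theorem 4.9).

Section 2 gives the framework and Section 3 the algorithms. Section 4 contains the convergence analysis, and Section 5 concludes.

## 2. Background and Preliminaries

### 2.1 Problem Framework

Let $C\subset\mathbb R^N$ be compact and convex with nonempty interior, and let $\mathcal P_C$ be the projection onto it. A *system* is a family of laws $(\nu_\theta)_{\theta\in C}$ on $[0,1]$ with the following properties.

**Assumption 1.** Given the past, a simulation at $\theta$ returns an output with law $\nu_\theta$. The map $\theta\mapsto\nu_\theta$ is weakly continuous.

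**Assumption 2.** The cost $J(\theta)=\int y\,\nu_\theta(dy)$ extends to a $C^2$ function on $\mathbb R^N$.

This is GDB's model with transition kernel $P_\theta(y,\cdot)=\nu_\theta$ and single-stage cost $h(y)=y$ on $[0,1]$. Their ergodicity, differentiability and Lyapunov assumptions all hold. Every $C^2$ function $J:C\to[0,1]$ is the cost of a *Bernoulli system*, whose outputs lie in $\{0,1\}$.

A *regular minimizer* is an interior local minimizer with positive definite Hessian. The letters $c$ and $K$ denote positive deterministic constants that are independent of the iteration number and may change between occurrences.

### 2.2 Smoothed Functionals

A *kernel* is an even probability density $G$ with integrable weak gradient. Its *score* is $\psi=-\nabla G/G$, so $\mathsf E\|\psi(\eta)\|<\infty$ for $\eta\sim G$.

Perturbed parameters are projected before simulation. We therefore put $\bar J=J\circ\mathcal P_C$ and $F_\beta(\theta)=\mathsf E\bar J(\theta+\beta\eta)$. Since $\bar J$ is bounded and Lipschitz, integration by parts gives
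$$
\nabla F_\beta(\theta)=\mathsf E\nabla\bar J(\theta+\beta\eta)=\beta^{-1}\mathsf E\big[\psi(\eta)\bar J(\theta+\beta\eta)\big].\tag{1}
$$
Thus $\nabla F_\beta$ is bounded uniformly in $\beta$ and $G$, and is Lipschitz for each $\beta$.

### 2.3 The score of the $q$-Gaussian distribution

For $q<1+2/N$, $q\neq1$, the $q$-Gaussian kernel and its score are
$$
G_q\propto\rho_+^{1/(1-q)},\qquad \rho(\eta)=1-\frac{(1-q)\|\eta\|^2}{N+2-Nq},\qquad \psi(\eta)=\frac{2\eta}{(N+2-Nq)\rho(\eta)}.
$$
We use $q=1$ for the Gaussian. For $q>1$ the score is bounded. For $q<1$ the support is the ball of radius $R=\sqrt{(N+2-Nq)/(1-q)}$.

**Proposition 2.1.** *Let $q<1$ and $\alpha=\alpha(q)=(2-q)/(1-q)$. The direction $\omega=\eta/\|\eta\|$ is uniform and independent of $\|\psi(\eta)\|$. For some continuous $q\mapsto A_q>0$,*
$$
\mathsf P(\|\psi(\eta)\|>t)=(A_q+o(1))\,t^{-\alpha}\qquad(t\to\infty),
$$
*uniformly for $q$ in compact subsets of $(-\infty,1)$.*

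*Proof.* In polar coordinates, $\eta=R\sqrt{1-\rho}\,\omega$, where $\rho\sim\mathrm{Beta}(\alpha,N/2)$ is independent of $\omega$. Moreover,
$$
\|\psi\|=\frac{2}{(1-q)R}\,\frac{\sqrt{1-\rho}}{\rho}.
$$
The claim follows from $\mathsf P(\rho<u)\sim u^\alpha/(\alpha B(\alpha,N/2))$ as $u\downarrow0$. ∎

In particular, $\alpha=2$ at $q=0$, and $1<\alpha<2$ for $q<0$. Whenever $\mathsf P(\|\psi\|>t)\le Kt^{-\alpha}$ with $1<\alpha<2$, integrating the tail gives
$$
\mathsf E\min\{u^2\|\psi\|^2,u\|\psi\|\}\le Ku^\alpha\qquad(u>0).\tag{2}
$$

## 3. Smoothed Functional Algorithms with Fixed and Adaptive $q$

### 3.1 The two-timescale algorithms

**Assumption 3.** The step-sizes $a_n>0$ and $b_n\in(0,1)$ are square summable but not summable, and $a_n=o(b_n)$.

At stage $n$, the one-simulation algorithm draws $\eta_n$ from the kernel. It then obtains $L$ outputs $Y_{n,1},\dots,Y_{n,L}$ at $\mathcal P_C(\theta_n+\beta_n\eta_n)$, where $L\ge1$ is fixed. Put
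$$
\hat b_n=1-(1-b_n)^L,\qquad H_n=\sum_{m=1}^L\frac{b_n(1-b_n)^{L-m}}{\hat b_n}\,Y_{n,m}.
$$
The weights in $H_n$ sum to one, and $b_n\le\hat b_n\le Lb_n$. With its inner loop summed, GDB's algorithm starts from $z_0=0$ and reads
$$
g_n=\frac{\psi(\eta_n)H_n}{\beta_n},\qquad z_{n+1}=(1-\hat b_n)z_n+\hat b_ng_n,\qquad \theta_{n+1}=\mathcal P_C(\theta_n-a_nz_n).\tag{3}
$$
The two-simulation algorithm replaces $H_n$ by half the difference of two such averages, taken independently at $\mathcal P_C(\theta_n\pm\beta_n\eta_n)$.

Let $\mathcal F_n$ be the history before $\eta_n$ is drawn, and write $\mathsf E_n$ and $\mathsf P_n$ for conditioning on it. For both algorithms, $|H_n|\le1$ and $\mathsf E_ng_n=\nabla F_{\beta_n}(\theta_n)$.

### 3.2 Power schedules and an adaptive rule

GDB allow $\beta_n$ to decrease if $(a_n/\beta_n)$ and $(b_n/\beta_n)$ also obey the summability conditions of Assumption 3. For powers of $n$, this is the following condition.

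**Assumption 4.** For some $\beta>0$ and $\delta\ge0$,
$$
a_n=(n+2)^{-\gamma},\quad b_n=(n+2)^{-\kappa},\quad \beta_n=\beta(n+2)^{-\delta},\qquad \tfrac12+\delta<\kappa<\gamma\le1.
$$

For $q<0$, put $s=(\gamma-\delta)\alpha(q)$. Where the cost is positive, a single perturbation causes a displacement of order one with probability of order $n^{-s}$. The condition $s>\gamma$ makes such jumps rare on the timescale of the descent. It always holds when $\delta=0$.

The adaptive algorithm adds one scalar recursion to G$q$-SF1:
$$
V_0=0,\qquad V_{n+1}=(1-\hat b_n)V_n+\hat b_nH_n,\qquad q_n=q(V_n).\tag{4}
$$
Stage $n$ uses the kernel $G_{q_n}$ and its score.

**Assumption 5.** We have $\delta>0$, and $q:[0,1]\to(-\infty,0)$ is continuous and strictly decreasing. The function $s(v)=(\gamma-\delta)\alpha(q(v))$ satisfies
$$
\gamma<s(1)<s(0)<1,\qquad s(0)-s(1)<(\gamma-\kappa)/2.
$$

An example is $q(v)=-3-v$ with $(\gamma,\kappa,\delta)=(0.8,0.6,0.05)$. Then $s(0)=0.9375$ and $s(1)=0.9$.

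## 4. Convergence of the Algorithms

We use four standard facts.

**(F1)** Let $X_n,A_n,B_n\ge0$ be adapted, with $\mathsf E_nX_{n+1}\le X_n-A_n+B_n$ and $\sum B_n<\infty$ a.s. Then a.s. $X_n$ converges and $\sum A_n<\infty$ [Robbins and Siegmund 1971].

**(F2)** Events $E_n\in\mathcal F_{n+1}$ occur infinitely often a.s. on $\{\sum\mathsf P_n(E_n)=\infty\}$. If $E_n\in\mathcal F_n$ and $\mathsf P_n(D_n)\ge1/2$ for large $n$, then a.s. $E_n\cap D_n$ occurs infinitely often whenever $E_n$ does. These follow from Lévy's Borel–Cantelli lemma and zero–one law [Williams 1991].

**(F3)** If $u_n\ge0$ is deterministic, $\sum u_n=\infty$ and $\mathsf P(E_n)\to1$, then $\sum u_n\mathbf 1_{E_n}=\infty$ a.s. Indeed, the $u$-weighted fraction of failures tends to zero in $L^1$, and hence a.s. along a subsequence.

**(F4)** Let $u_n\ge0$, and let either $0<s<1$ and $t\ge0$, or $s=1$ and $t=0$. If $u_{n+1}\le(1-cn^{-s})u_n+Kn^{-s-t}$ for large $n$, then $u_n=O(n^{-t})$. The reverse inequality gives $\liminf n^tu_n>0$. Both follow by comparison with a multiple of $n^{-t}$, as in Chung [1954].

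### 4.1 Convergence with a general kernel

The *test system* is the Bernoulli system on the unit ball with $J(\theta)=(1+\|\theta\|^2)/4$. Its only stationary point is $0$.

**Theorem 4.1.** *Fix a kernel, $L\ge1$ and either algorithm, and let $\beta_n\equiv\beta$. The following are equivalent.*

*(i) $\sup_{t>0}t^2\,\mathsf P(\|\psi(\eta)\|>t)<\infty$.*

*(ii) For every system, every $\beta>0$ and all step-sizes satisfying Assumption 3, $z_n-\nabla F_\beta(\theta_n)\to0$ a.s.*

*(iii) On the test system, for all such step-sizes and every $\epsilon>0$, we have $\limsup\|\theta_n\|\le\epsilon$ a.s. whenever $\beta$ is small enough.*

*If (i) fails, there are nonincreasing step-sizes satisfying Assumption 3 for which $\limsup\|\theta_n\|=1$ a.s. on the test system, for every $\beta>0$. A $q$-Gaussian kernel satisfies (i) if and only if $q\ge0$.*

*Proof.* The last assertion follows from Section 2.3.

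*(i) implies (ii).* Put $\xi_n=g_n-\nabla F_\beta(\theta_n)$, so that $\mathsf E_n\xi_n=0$ and $\mathsf P_n(\|\xi_n\|>t)\le Kt^{-2}$. Let $\zeta_0=0$ and $\zeta_{n+1}=(1-\hat b_n)\zeta_n+\hat b_n\xi_n$. We show that $\zeta_n\to0$, treating each coordinate separately.

The convex function $\phi(t)=(1+t^4)^{1/4}-1$ satisfies $|\phi'|\le1$, $\phi''(t)\le3\min(t^2,1)$ and $\min(t^2,1)\le K\sqrt{\phi(t)}$. Considering $|u|\le1$ and $|u|>1$ in turn gives
$$
\phi(t+u)\le\phi(t)+\phi'(t)u+K\sqrt{\phi(t)}\,|u|^{3/2}+3\min(u^4,|u|).
$$
Take $t=(1-\hat b_n)\zeta_n$ and $u=\hat b_n\xi_n$. The tail bound gives $\mathsf E_n|u|^{3/2}\le K\hat b_n^{3/2}$ and $\mathsf E_n\min(u^4,|u|)\le K\hat b_n^2$. Hence
$$
\mathsf E_n\phi(\zeta_{n+1})\le(1-\hat b_n)\phi(\zeta_n)+K\hat b_n^{3/2}\sqrt{\phi(\zeta_n)}+K\hat b_n^2\le(1-\tfrac12\hat b_n)\phi(\zeta_n)+K\hat b_n^2.
$$
By (F1), $\zeta_n\to0$ a.s.

The vector $z_n-\zeta_n$ is a convex combination of $0$ and values of $\nabla F_\beta$. So $z_n$ is a.s. bounded, and $\theta_{n+1}-\theta_n=o(\hat b_n)$. The error $v_n=z_n-\zeta_n-\nabla F_\beta(\theta_n)$ then satisfies $v_{n+1}=(1-\hat b_n)v_n+o(\hat b_n)$, and tends to zero.

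*(ii) implies (iii).* Here $\nabla\bar J(x)=\frac12x\mathbf 1\{\|x\|<1\}$. For $\epsilon\le\|\theta\|\le1$,
$$
2\langle\nabla F_\beta(\theta),\theta\rangle\ge\epsilon^2\,\mathsf P(\|\theta+\beta\eta\|<1)-\mathsf E\min(\beta\|\eta\|,2).
$$
Put $e=\theta/\|\theta\|$. By convexity, the event on the right contains $\{\beta\|\eta\|<1,\ \langle e,\eta\rangle<-\beta\|\eta\|^2/2\}$. The probability of the latter increases to $1/2$ as $\beta\downarrow0$, uniformly in $e$ by Dini's theorem.

For small $\beta$ and large $n$, (ii) therefore gives $\|\theta_{n+1}\|^2\le\|\theta_n\|^2-ca_n$ whenever $\|\theta_n\|\ge\epsilon$. Since the increments vanish and $\sum a_n=\infty$, (iii) follows.

*Failure of (i).* Choose $t_1\ge4$ and $t_{k+1}\ge4t_k$ with $t_k^2\,\mathsf P(\|\psi\|>t_k)\ge8^k$. On the $k$th block of $n_k=\lceil2^{-k}t_k^2\rceil$ stages, use
$$
a=k/t_k,\qquad b=k^2/t_k.
$$
These sequences are nonincreasing. They satisfy Assumption 3 because $a/b=1/k$, $n_ka\ge1$ and $n_kb^2\le2^{1-k}k^4$.

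On the test system, $|H_n|\ge1/2$ has probability at least $8^{-L}$ given $\mathcal F_n$ and $\eta_n$. So, with probability at least $1-\exp(-c4^k)$, some stage in the first half of block $k$ has $\|g_n\|\ge t_k/(2\beta)$. By (3), either $z_n$ or $z_{n+1}$ then has norm at least $\hat bt_k/(4\beta)$.

Let $m$ be the first index in the block at which $\|z_m\|$ is this large, and let $\ell=\lceil1/b\rceil=o(n_k)$. Then
$$
\Big\|a\sum_{j<\ell}z_{m+j}\Big\|\ge\frac a{\hat b}\big(1-(1-\hat b)^\ell\big)\|z_m\|-a\sum_{j<\ell}\|g_{m+j}\|\ge\frac{k}{8\beta}-a\sum_{j<\ell}\|g_{m+j}\|.
$$
Given $\mathcal F_m$, the subtracted term has mean at most $2\mathsf E\|\psi\|/(k\beta)$. So the left side exceeds $2$ with probability tending to one.

The ball has diameter $2$, so the projection must then act during the block. Thus $\|\theta_n\|=1$ somewhere in block $k$ with probability tending to one. This happens in infinitely many blocks a.s., and (iii) fails. ∎

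**Remark.** Statement (iii) is the conclusion of GDB's two convergence theorems on the test system. Both are therefore false for every $q<0$.

### 4.2 Estimates for power schedules

From now on we consider the one-simulation algorithm under Assumption 4. The *heavy-tailed case* means either a fixed $q<0$ with $s>\gamma$, or the adaptive rule under Assumption 5. In this case put
$$
p_n=(n+2)^{-(\gamma-\delta)\alpha(q_n)},
$$
which is $o(a_n)$ uniformly. The radius $R$ is that of the kernel used at stage $n$, and is bounded.

The first lemma is a version of the moving-average form of momentum methods [Sebbouh et al. 2021]. Define
$$
d_n=\sum_{m\ge n}a_m\prod_{j=n}^{m-1}(1-\hat b_j),\quad \lambda_n=\frac{a_n}{d_n},\quad \hat a_n=\hat b_nd_{n+1},\quad y_n=d_nz_n,\quad x_n=\theta_n-y_n.
$$

**Lemma 4.2.** *We have $\lambda_n\in(0,1)$, $\lambda_n\asymp b_n$, $\hat a_n\asymp a_n$, and*
$$
y_{n+1}=(1-\lambda_n)y_n+\hat a_ng_n,\qquad \theta_{n+1}=\mathcal P_C\big((1-\lambda_n)\theta_n+\lambda_nx_n\big).\tag{5}
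$$
*If this projection is inactive, as it is when $x_n\in C$, then $x_{n+1}=x_n-\hat a_ng_n$.*

*Proof.* The number $d_n$ averages $a_m/\hat b_m\asymp m^{\kappa-\gamma}$ against the probability weights $\hat b_m\prod_{j=n}^{m-1}(1-\hat b_j)$, $m\ge n$. Their mass on $[n,2n]$ tends to one because $nb_n\to\infty$. Hence $d_n\asymp a_n/b_n$. The remaining claims follow from $d_n=a_n+(1-\hat b_n)d_{n+1}$. ∎

Put
$$
m_n=\mathsf E_n\min\{\|\hat a_ng_n\|^2,\|\hat a_ng_n\|\}.
$$
For $0\le H\le1$ we have $\min(H^2u^2,Hu)\le H\min(u^2,u)$. In the heavy-tailed case, (2) therefore gives
$$
m_n\le Kp_n\sup_{\|u\|\le R\beta_n}\bar J(\theta_n+u)\le Kp_n.\tag{6}
$$

**Lemma 4.3.** *In the heavy-tailed case, put $\tau=(\gamma-\kappa)/2$ and fix $\epsilon,T>0$.*

*(a) $\mathsf E\|y_n\|=O(n^{-\tau})$.*

*(b) Let $n'$ be the least index with $\lambda_n+\dots+\lambda_{n'-1}\ge T$. Let $D_n$ be the event that $\|\sum_{m=n}^k\hat a_mg_m\|\le\epsilon$ for all $n\le k<n'$. Then $\mathsf P_n(D_n)\ge1-Kn^{-2\tau}$.*

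*(c) If $\delta>0$, the average in (4) satisfies $\mathsf P(|V_n-J(\theta_n)|>\epsilon)=O(n^{-\tau})$.*

*Proof.* The function $f(v)=\sqrt{1+\|v\|^2}-1$ is convex, with bounded gradient and Hessian. By (1) and (6), every $\mathcal F_n$-measurable $v$ satisfies
$$
\mathsf E_nf(v+\hat a_ng_n)\le f(v)+Ka_n.\tag{7}
$$

Taking $v=(1-\lambda_n)y_n$ and using (F4) gives $\mathsf Ef(y_n)=O(n^{-2\tau})$. Since $\|v\|\le K(\sqrt{f(v)}+f(v))$, part (a) follows.

For (b), apply (7) to the partial sums. The maximal inequality for nonnegative supermartingales bounds $\mathsf P_n(D_n^c)$ by $K\sum_{m=n}^{n'-1}a_m\le K(T+1)n^{-2\tau}$.

For (c), put $v_n=V_n-J(\theta_n)$. Then
$$
v_{n+1}=(1-\hat b_n)v_n+\hat b_n(H_n-\mathsf E_nH_n)+\hat b_n(\mathsf E_nH_n-J(\theta_n))+\big(J(\theta_n)-J(\theta_{n+1})\big).
$$
Split $v_n$ according to the three inputs, assigning the initial value to the second, and apply (F4) to each part.

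- The first part has second moment $O(b_n)=O(n^{-2\tau})$.
- The second is bounded deterministically by $K\beta_n$, which tends to zero.
- The third input is at most $K\lambda_n\|y_n\|$ in absolute value, so by (a) the third part has mean absolute value $O(n^{-\tau})$.

Markov's inequality completes the proof. ∎

If $D_n$ holds and the projection is inactive at stages $n,\dots,n'-1$, then (5) gives
$$
\theta_{n'}=\pi\theta_n+(1-\pi)x\quad\text{with}\quad 0\le\pi\le e^{-T},\quad\|x-x_n\|\le\epsilon.\tag{8}
$$

The next lemma shows that one perturbation can produce any prescribed displacement.

**Lemma 4.4.** *In the heavy-tailed case, fix $\epsilon,\sigma,D>0$. The following holds for large $n$ and every $\mathcal F_n$-measurable $v$. On the event that $\|v\|\le D$ and $\bar J\ge\sigma$ on the closed ball $B(\theta_n,R\beta_n)$,*
$$
\mathsf P_n(\|\hat a_ng_n-v\|\le\epsilon)\ge cp_n.
$$

*Proof.* After moving $v$ slightly, halving $\epsilon$ and enlarging $D$, we may assume $\|v\|\ge\epsilon$. Fix a small $u\in(0,1/2)$. Condition on a direction $\omega$ with $\|\omega-v/\|v\|\|\le u$. Such directions have probability at least $c$.

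Let $\theta'=\mathcal P_C(\theta_n+R\beta_n\omega)$. Since $J(\theta')\ge\sigma$, we have $\nu_{\theta'}([\sigma/2,1])\ge\sigma/2$. So some $t$ in a fixed finite grid of $[\sigma/2,1]$ has $\nu_{\theta'}([t-u,t+u])\ge\sigma u/2$. The map $\theta\mapsto\nu_\theta$ is uniformly continuous in the Prokhorov metric. Hence
$$
\nu_\theta([t-2u,t+2u])\ge\sigma u/4
$$
for all $\theta\in C$ within a fixed distance of $\theta'$.

By Proposition 2.1, the event
$$
\|v\|\le t\,\hat a_n\|\psi(\eta_n)\|/\beta_n\le(1+u)\|v\|
$$
has conditional probability at least $cp_n$. On it, $\rho(\eta_n)\to0$ uniformly, so for large $n$ the simulated parameter lies within the required distance of $\theta'$. All $L$ outputs then lie in $[t-2u,t+2u]$ with probability at least $(\sigma u/4)^L$. In that case $\|\hat a_ng_n-v\|\le KDu/\sigma$, which is at most $\epsilon$ for small $u$. ∎

We now build a Lyapunov function. A *well* of a regular minimizer $\theta^\circ$ is a pair $(O,w)$, with $w>0$ and $O\ni\theta^\circ$ open, such that:

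- $\bar O$ lies in the interior of $C$;
- $\nabla J\ne0$ and $J>J(\theta^\circ)$ on $\bar O\setminus\{\theta^\circ\}$;
- $J>J(\theta^\circ)+w$ on $\partial O$.

Every sufficiently small ball around $\theta^\circ$ is a well for some $w$. Put $U=J-J(\theta^\circ)$ on $O$ and $U=\infty$ elsewhere. On $O$, the quantities $U(x)$, $\|\nabla J(x)\|^2$ and $\|x-\theta^\circ\|^2$ are comparable.

Let $e_n=\beta_n$ in the heavy-tailed case, and $e_n=\mathsf E\min(\beta_n\|\eta\|,1)$ for fixed $q\ge0$. Put $r_n=b_n^2+e_n-e_{n+1}$, which is nonnegative and summable. With $\iota=w/(8\operatorname{diam}(C)^2)$ and a constant $A$, define
$$
W_n=\min\{U(x_n)+\iota\|y_n\|^2,\ w\},\qquad \Phi_n=\big(\sqrt{W_n}-Ae_n\big)_+^2.
$$
Since $C$ is bounded,
$$
\|\theta_n-\theta^\circ\|^2\le KW_n\le K(\Phi_n+e_n^2).\tag{9}
$$

**Lemma 4.5.** *Consider the heavy-tailed case or a fixed $q\ge0$. There is a constant $A$, independent of $\beta$, such that the following hold for large $n$, provided that $Ae_n\le\sqrt w/4$.*

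*(a) On $\{W_n<w\}$, $\ \mathsf E_n\Phi_{n+1}\le(1-ca_n)\Phi_n+K(m_n+r_n)$.*

*(b) On $\{W_n=w\}$, $\ \Phi_{n+1}\le\Phi_n+Kr_n$.*

*(c) In the heavy-tailed case, fix $\sigma>0$. If $W_n=w$, $\|y_n\|\le1$ and $\bar J\ge\sigma$ on $B(\theta_n,R\beta_n)$, then $\mathsf E_n\Phi_{n+1}\le\Phi_n-cp_n+Kr_n$.*

*Proof.* Put $\chi(t)=(\sqrt t-Ae_n)_+^2$. Then $\Phi_{n+1}\le\chi(W_{n+1})+K(e_n-e_{n+1})$, which proves (b).

For (a), we have $x_n\in O$. By Lemma 4.2, the pair $(x_n,y_n)$ moves by
$$
\Delta=(-\hat a_ng_n,\ -\lambda_ny_n+\hat a_ng_n).
$$
Let $f(x,y)=\chi(U(x)+\iota\|y\|^2)$ on $O\times\mathbb R^N$. We have $0\le\chi'\le1$, $0\le\chi''(t)\le1/(2t)$ a.e., and $\|\nabla J\|^2\le KU$. So $f$ is $C^1$, with weak Hessian bounded independently of $n$.

The compact set $\{U\le w\}$ is at a positive distance $d$ from the complement of $O$. Use Taylor's formula when $\|\Delta\|<d$, and the bound $\chi(W_{n+1})\le w$ otherwise. This gives
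$$
\chi(W_{n+1})\le\Phi_n+\langle\nabla f(x_n,y_n),\Delta\rangle+K\min(\|\Delta\|^2,\|\Delta\|).
$$
Since $\iota\|y_n\|^2<w$, the last term has conditional mean at most $K(m_n+b_n^2)$.

For $x\in O$ and almost every $v$, we have $\|\nabla\bar J(x+v)-\nabla J(x)\|\le K\min(\|v\|,1)$. By (1), the mean $\bar g=\mathsf E_ng_n$ thus satisfies
$$
\|\bar g-\nabla J(x_n)\|\le K(\|y_n\|+e_n).
$$
The linear term has conditional mean $\chi'(W_n)Q$, where
$$
\begin{aligned}
Q&=-\hat a_n\langle\nabla J(x_n),\bar g\rangle-2\iota\lambda_n\|y_n\|^2+2\iota\hat a_n\langle y_n,\bar g\rangle\\
&\le-\tfrac12\hat a_n\|\nabla J(x_n)\|^2-(2\iota\lambda_n-K\hat a_n)\|y_n\|^2+K\hat a_ne_n^2.
\end{aligned}
$$
Since $\hat a_n=o(\lambda_n)$, for large $n$ we get $Q\le\hat a_n(-2c_1W_n+K_1e_n^2)$. The constants $c_1$ and $K_1$ do not depend on $A$ or $\beta$.

Take $A^2=K_1/c_1$. If $\chi'(W_n)>0$, then $W_n>A^2e_n^2$, and so $Q\le-c_1\hat a_nW_n$. Since $t\chi'(t)\ge\chi(t)$, part (a) follows.

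For (c), write $x_{n+1}-\theta^\circ=v-\hat a_ng_n$, where
$$
v=\theta_{n+1}-(1-\lambda_n)y_n-\theta^\circ
$$
is bounded and $\mathcal F_n$-measurable. By Lemma 4.4, $U(x_{n+1})\le w/8$ with conditional probability at least $cp_n$. In that case $\|y_{n+1}\|=\|\theta_{n+1}-x_{n+1}\|\le\operatorname{diam}C$, so $\Phi_{n+1}\le w/4$. Since $\Phi_n\ge9w/16$, combining this with (b) proves (c). ∎

### 4.3 Convergence of G$q$-SF1 with fixed $q$

**Theorem 4.6.** *Let Assumptions 1, 2 and 4 hold.*

*(a) Suppose that $q\ge0$, or that $q<0$ and $s>1$. Start at a regular minimizer $\theta^\circ$. If $\delta>0$, then $\theta_n\to\theta^\circ$ with positive probability. If $\delta=0$, then for each $\epsilon>0$ and all small $\beta$, $\limsup\|\theta_n-\theta^\circ\|\le\epsilon$ with positive probability.*

*(b) Suppose that $q<0$, $\gamma<s\le1$ and $J>0$ on $C$. From every initial point, a.s. every point of $C$ is a limit point of $(\theta_n)$.*

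*Proof.* (a) The sequence $m_n$ has a summable deterministic bound. For $q<0$ this is (6). For $q\ge0$, use (2) with an exponent between $1/(\gamma-\delta)$ and $2$.

Fix a well, and take $\beta$ small if $\delta=0$. For large $n$, Lemma 4.5 gives
$$
\mathsf E_n\Phi_{n+1}\le\Phi_n-ca_n\Phi_n\mathbf 1\{W_n<w\}+u_n,
$$
with $u_n$ deterministic and summable. Choose a large $n_0$ with $\sum_{n\ge n_0}u_n\le w/16$.

The score is continuous at $0$ and vanishes there. With positive probability, the first $n_0$ perturbations are therefore so small that $\Phi_{n_0}\le w/16$. Given this event, the nonnegative supermartingale $\Phi_n+\sum_{m\ge n}u_m$, $n\ge n_0$, stays below $w/2$ with probability at least $3/4$. Then $W_n<w$ for all $n\ge n_0$, and (F1) gives $\Phi_n\to0$. Now apply (9), whose constant does not depend on $\beta$.

(b) Fix a ball $B(u,2\epsilon)\subset C$. As in the proof of Lemma 4.5(c), for large $n$,
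$$
\mathsf P_n(\|x_{n+1}-u\|\le\epsilon)\ge cp_n\mathbf 1\{\|y_n\|\le1\}.
$$
These probabilities have infinite sum a.s., by Lemma 4.3(a) and (F3). By (F2) and Lemma 4.3(b), the event $\{\|x_n-u\|\le\epsilon\}\cap D_n$ occurs infinitely often.

On this event, induction shows that $x_k\in B(u,2\epsilon)$ and that the projection is inactive for $n\le k<n'$. By (8),
$$
\|\theta_{n'}-u\|\le2\epsilon+e^{-T}\operatorname{diam}C.
$$
Let $u$ range over a countable dense subset of the interior, and let $\epsilon\downarrow0$ and $T\uparrow\infty$ along sequences. ∎

For constant $\beta$ and $q<0$, the threshold is $\gamma=(1-q)/(2-q)$. GDB's experiments use $\gamma=1$, which lies on the side of part (a).

Part (b) requires a positive cost. Near a zero of the cost, (6) suppresses the jumps by a factor $\beta_n^2$, and a schedule can exploit this.

Call the algorithm *globally convergent* if $\theta_n\to\theta^*$ a.s., from every initial point, for every system whose cost has a unique zero $\theta^*$ that is a regular minimizer. No condition is placed on the other stationary points.

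**Theorem 4.7.** *Let Assumption 4 hold with $\delta>0$. For $q\ge0$, G$q$-SF1 is not globally convergent. For $q<0$ and $s>\gamma$, it is globally convergent if and only if*
$$
1-2\delta<s\le1.\tag{10}
$$
*In that case $\|\theta_n-\theta^*\|^2=O(n^{-\vartheta})$ a.s. whenever $0<\vartheta<\min\{s+2\delta-1,\ 2\kappa-1,\ \delta\}$.*

*Proof. Sufficiency.* Fix a well of $\theta^*$. Since $J(\theta)\le K\|\theta-\theta^*\|^2$ on $C$, (6) and (9) give $m_n\le Kp_n(\Phi_n+\beta_n^2)$. As $p_n=o(a_n)$, Lemma 4.5(a) becomes
$$
\mathsf E_n\Phi_{n+1}\le(1-ca_n)\Phi_n+K(p_n\beta_n^2+r_n)\quad\text{on }\{W_n<w\}.\tag{11}
$$

Suppose instead that $W_n=w$ and $\|y_n\|\le\epsilon$, for a small fixed $\epsilon$. Then $\theta_n$ is bounded away from $\theta^*$. The zero is unique and $\beta_n\to0$, so Lemma 4.5(c) applies. Altogether, for large $n$,
$$
\mathsf E_n\Phi_{n+1}\le\Phi_n-cp_n\Phi_n\mathbf 1\{\|y_n\|\le\epsilon\}+K(p_n\beta_n^2+r_n).
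$$
By (10), the last term is summable, while $\sum p_n=\infty$. Lemma 4.3(a) and (F3) give $\sum p_n\mathbf 1\{\|y_n\|\le\epsilon\}=\infty$ a.s. So (F1) forces $\Phi_n\to0$, and $\theta_n\to\theta^*$ by (9).

For the rate, put $X_n=n^\vartheta\Phi_n$. Since $\gamma<1$, (11) gives, for large $n$,
$$
\mathsf E_nX_{n+1}\le X_n+Kn^\vartheta\big(p_n\beta_n^2+r_n+\mathbf 1\{W_n=w\}\big).
$$
The indicators vanish eventually a.s., and the other terms are summable by the choice of $\vartheta$. By (F1), $X_n$ is bounded a.s. The rate follows from (9).

*Necessity.* If $q\ge0$ or $s>1$, apply Theorem 4.6(a) to a cost with a second regular minimizer.

Suppose that $\gamma<s\le1-2\delta$. Take a Bernoulli system, and work on the event $\{\theta_n\to\theta^*\}$, where the projections are eventually inactive.

If the last output of stage $n$ is $1$, then $H_n\ge1/L$. Quadratic growth at $\theta^*$ gives, for large $n$,
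$$
J(\theta_n+\beta_n\eta)+J(\theta_n-\beta_n\eta)\ge c\beta_n^2\|\eta\|^2.
$$
The event $\{\|\psi(\eta_n)\|\ge L\beta_n/\hat a_n\}$ is symmetric in $\eta_n$, has probability at least $cp_n$, and forces $\|\eta_n\|\ge R/2$ for large $n$. Therefore
$$
\mathsf P_n(\|\hat a_ng_n\|\ge1)\ge c\beta_n^2p_n.
$$

These probabilities have infinite sum. By (F2) and (5), $\|y_n\|\ge1/2$ infinitely often. By (F2) again, infinitely often this occurs together with $D_n$, defined with $T=1$ and $\epsilon=1/4$. Then (8) gives $\|\theta_{n'}-\theta_n\|\ge(1-e^{-1})/4$, which contradicts convergence. Hence $\mathsf P(\theta_n\to\theta^*)=0$. ∎

**Remark.** Suitable schedules exist for every $q<0$. Take $\gamma=1/\alpha$, a small $\delta>0$ and $\kappa\in(\frac12+\delta,\gamma)$, so that $s=1-\alpha\delta$. For $q=-1$ one may use $(\gamma,\kappa,\delta)=(2/3,0.6,0.05)$.

### 4.4 Convergence with adaptive $q$

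We now allow a positive optimal cost. Throughout this subsection we are in the heavy-tailed case with $\delta>0$. For fixed $q$, assume $s\le1$ and regard $s(\cdot)$ as constant. Extend $s(\cdot)$ by its endpoint values outside $[0,1]$. Then $p_n\asymp n^{-s(V_n)}$.

Put $J_1=\min_CJ$. For a small $\epsilon>0$, let
$$
E_n=\{\|y_n\|\le\epsilon,\ |V_n-J(\theta_n)|\le\epsilon\}.
$$
Lemma 4.3 gives $\mathsf P(E_n^c)=O(n^{-\tau})$. Since $s(0)-s(1)<\tau$ and $r_n=o(1/n)$,
$$
n^{-s(1)}\mathsf P(E_n^c)+r_n=o(n^{-s(0)}).\tag{12}
$$
Below, $K_0$ denotes a constant that depends on the well but not on $\epsilon$.

**Proposition 4.8.** *In this setting, let $J_1>0$, let $\theta^\circ$ be any regular minimizer, and let $r>0$. For fixed $q$,*
$$
\liminf_n\mathsf P(\|\theta_n-\theta^\circ\|\le r)>0.
$$
*For the adaptive rule,*
$$
\mathsf P(\|\theta_n-\theta^\circ\|\le r)\ge n^{-[s(J_1)-s(J(\theta^\circ))]-o(1)}.
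$$

*Proof.* Choose a well inside $B(\theta^\circ,r/2)$, and take $\epsilon<\min(1,r/2,\sqrt w/2)$. Put
$$
\Psi_n=(\sqrt w-Ae_n)^2-\Phi_n,\qquad s_+=s(J_1-\epsilon),\qquad s_-=s(J(\theta^\circ)+K_0\epsilon).
$$
For large $n$, we have $0\le\Psi_n\le w\mathbf 1\{W_n<w\}$ and $\Psi_{n+1}-\Psi_n\ge\Phi_n-\Phi_{n+1}$. Up to an error $Kr_n$, Lemma 4.5 and (6) bound $\mathsf E_n\Psi_{n+1}-\Psi_n$ from below as follows.

- On $E_n\cap\{W_n=w\}$, it is at least $cn^{-s_+}$, because $V_n\ge J_1-\epsilon$.
- On $\{W_n<w,\ \Phi_n\ge\epsilon^2\}$, it is at least $ca_n-Kp_n\ge cn^{-s_+}$.
- On $E_n\cap\{\Phi_n<\epsilon^2\}$, it is at least $-Kn^{-s_-}$, because (9) gives $V_n\le J(\theta^\circ)+K_0\epsilon$. Here $\Psi_n\ge w/4$.
- In every case, it is at least $-Kn^{-s(1)}$.

Since $s_-\le s_+$, taking expectations and using (12) gives
$$
\mathsf E\Psi_{n+1}\ge(1-Kn^{-s_-})\mathsf E\Psi_n+cn^{-s_+}.
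$$
By (F4), $\mathsf P(W_n<w)\ge cn^{-(s_+-s_-)}$ for large $n$. This dominates $\mathsf P(E_n^c)$, because $s_+-s_-<\tau$. On $\{W_n<w\}\cap E_n$ we have $\|\theta_n-\theta^\circ\|\le r$.

For fixed $q$, we have $s_+=s_-$. For the adaptive rule, let $\epsilon\downarrow0$. ∎

Combine this with Theorem 4.6(a), for a positive cost that has a nonglobal regular minimizer. With $\delta>0$, convergence in probability to the global minimizer from every start fails for every fixed $q\ge0$. It also fails for every fixed $q<0$ with $s>\gamma$. The adaptive rule achieves it.

**Theorem 4.9.** *Let Assumptions 1, 2, 4 and 5 hold. Suppose that $J$ has a unique global minimizer $\theta^*$, and that it is regular. Run (3)–(4) from any initial point.*

*(a) There is $\vartheta>0$, depending on the system, such that $\mathsf E\|\theta_n-\theta^*\|^2=O(n^{-\vartheta})$. Moreover, $n^{-1}\sum_{m<n}\theta_m\to\theta^*$ a.s.*

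*(b) Suppose also that $J_1>0$. Let $\theta^\circ\ne\theta^*$ be a regular minimizer with value $J_2$, and suppose that $J\ge J_2$ on $\partial C$ and at every critical point other than $\theta^*$. Then, for $0<r<\|\theta^\circ-\theta^*\|$,*
$$
\mathsf P(\|\theta_n-\theta^*\|>r)=n^{-[s(J_1)-s(J_2)]+o(1)}.
$$

*Proof.* Choose a well of $\theta^*$ with $J>J_1+w$ on $C\setminus O$. By uniqueness, this is possible for small $w$. For small $\epsilon$, put
$$
s_+=s(J_1+K_0\epsilon),\qquad s_-=s(J_1+w-K_0\epsilon)<s_+.
$$

On $E_n\cap\{W_n=w\}$, either $U(x_n)\ge w-\iota\epsilon^2$ with $x_n\in O$, or $x_n\notin O$. In the second case, $\theta_n\notin\{U\le w\}$ for small $\epsilon$. In both cases, $J(\theta_n)$ and $V_n$ are at least $J_1+w-K_0\epsilon$. So Lemma 4.5(c) applies with $\sigma=w/2$ and $p_n\ge cn^{-s_-}$.

On $\{W_n<w,\ \Phi_n\ge\epsilon^2\}$, the term $Km_n=o(a_n)$ in Lemma 4.5(a) is absorbed by $ca_n\Phi_n$.

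On $E_n\cap\{\Phi_n<\epsilon^2\}$, (9) gives $V_n\le J_1+K_0\epsilon$, so $m_n\le Kn^{-s_+}$.

On $E_n^c$, we use $\mathsf E_n\Phi_{n+1}\le\Phi_n+K(n^{-s(1)}+r_n)$. Taking expectations and using (12) gives
$$
\mathsf E\Phi_{n+1}\le(1-cn^{-s_-})\mathsf E\Phi_n+Kn^{-s_+}.
$$
By (F4),
$$
\mathsf E\Phi_n=O\big(n^{-(s_+-s_-)}\big).\tag{13}
$$
With (9), this proves the first claim in (a). It follows that $\sum_n n^{-1}\|\theta_n-\theta^*\|<\infty$ a.s., and Kronecker's lemma proves the second claim.

For (b), take any $0<w<w'<J_2-J_1$, and put $O=\{\theta\in C:J(\theta)<J_1+w'\}$. The hypotheses make $(O,w)$ a well of the required kind. By (9), (13) and Markov's inequality,
$$
\mathsf P(\|\theta_n-\theta^*\|>r)=O\big(n^{-(s_+-s_-)}\big).
$$
Letting $\epsilon\downarrow0$ and then $w\uparrow J_2-J_1$ gives the upper bound. Proposition 4.8, applied to a small ball around $\theta^\circ$, gives the lower bound. ∎

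**Remark.** The exponent in (b) depends on the cost only through $J_1$ and $J_2$. It does not involve the dimension or the height of the barrier between the minima. When $J_1>0$, part (a) cannot be strengthened to almost sure convergence of $\theta_n$ itself. Indeed, $p_n\ge cn^{-s(0)}$ with $s(0)<1$, so the proof of Theorem 4.6(b) applies.

## 5. Conclusions

The tail of the score decides how an SF algorithm behaves under standard step-sizes, and the $q$-Gaussian family changes behavior at $q=0$. For $q\ge0$, the algorithm tracks the smoothed gradient and can be trapped at any regular minimizer. For $q<0$, standard step-sizes can make it diverge on a strongly convex cost. Its jumps can also be directed to a unique regular global minimizer, either by a vanishing optimal cost or by an adaptive choice of $q$.

The global results are asymptotic. Their exponents can be small, and their constants contain the probability of jumping into a well, which can be exponentially small in $N$. We claim no advantage over restarted local search. The positive results are not proved for outputs with Markov memory, and power schedules with $s\le\gamma$ are left open.
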